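# On best approximation by radial functions on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximation of the Sobolev class $W_p^r$ on a closed Riemannian manifold of dimension $d\geqslant 2$ by sums of $n$ functions of the geodesic distance. The centers are free, and the profiles are arbitrary continuous functions supported inside the injectivity radius. In Euclidean space the order of such approximation is $n^{-r/(d-1)}$, by a theorem of Maiorov. We prove that for a $C^\infty$-dense set of metrics on any closed manifold the error in $L_p$ is $O(n^{-r})$. Thus for $d\geqslant3$ the Euclidean lower bound does not extend to general metrics.

We also find the exact order in $L_q$ for every metric, when $p\geqslant2$, $q\leqslant p$, and the sum $A$ of the $L_1$ norms of the terms is limited by a number between a suitable constant and a fixed power of $n$. This order is $n^{-r/(d-1)}$ if $r\geqslant (d-1)/2$. For smaller $r$ the Euclidean order requires $A\gtrsim n^{1/2-r/(d-1)}$, and bounded $A$ gives the exponent $r/(d-\frac{2r}{d-1})$.

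## 1. Introduction

This paper asks how far the approximation power of radial functions depends on Euclidean geometry.

Let $M$ be a closed connected smooth manifold of dimension $d\geqslant2$, with a smooth Riemannian metric $\gamma$ and distance $\rho$. Fix a number $\rho_0>0$ smaller than the injectivity radius. A radial function with center $a\in M$ is a function
$$h(x)=g(\rho(x,a)),$$
where the profile $g$ is real, continuous and zero on $[\rho_0,\infty)$. For a natural number $n$ and $A>0$ put
$$\mathcal R_n(A)=\Big\{\sum_{k=1}^n h_k:\ h_k\text{ radial},\ \ \sum_{k=1}^n\|h_k\|_1\leqslant A\Big\},\qquad \mathcal R_n=\bigcup_{A>0}\mathcal R_n(A).$$
We call $\sum\|h_k\|_1$ the mass of the sum. It measures how much cancellation the sum uses.

Let $W_p^r$ be the unit ball for the norm $\|f\|_p+\|\nabla^rf\|_p$, where $r$ is natural. When $p=2$ we also admit real $r>0$, with the norm of $H^r(M)$. As usual,
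$$dist(W,H,L_q)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_q .$$
Positive constants $c,C,\dots$ may depend on the metric and on the fixed parameters, but not on $n$, $A$ or the approximated function. The sign $\asymp$ denotes two-sided inequalities with such constants. Throughout,
$$\kappa=\frac{d-1}{2}.$$

Maiorov [15] considered Euclidean radial functions with arbitrary centers and profiles on the unit ball $B^d$, and proved that
$$dist(W_2^r,\mathcal R_n,L_2(B^d))\asymp n^{-\frac r{d-1}}. \tag{1}$$
The case of other norms was studied by Lin, Cao and Xu [13]. The same order holds for ridge functions, see Maiorov [14], Gordon et al. [7] and Geuchen et al. [6]. The proofs of these results pass through spaces of algebraic polynomials, which have no counterpart for a general metric.

Approximation on manifolds by prescribed kernels, where the natural order is $n^{-r/d}$, is treated by Mhaskar [18], Hangelbroek et al. [8] and Lei et al. [12]. For ridge networks, the effect of a bound on the weights was studied by Bach [1]. We are not aware of earlier results of type (1) for general metrics, or of a version of (1) with the sharp dependence on the mass.

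## 2. Main results

The first theorem holds for every metric.

**Theorem 2.1.** *Let $2\leqslant p\leqslant\infty$, $1\leqslant q\leqslant p$ and $\beta\geqslant0$. There is a constant $A_0\geqslant1$ such that for all $n$ and all $A_0\leqslant A\leqslant A_0n^\beta$,*
$$dist(W_p^r,\mathcal R_n(A),L_q)\asymp
\begin{cases}
n^{-\frac r{d-1}}, & r\geqslant\kappa,\\[4pt]
\max\Big\{n^{-\frac r{d-1}},\ (n^\kappa A)^{-\frac r{d\kappa-r}}\Big\}, & r<\kappa .
\end{cases} \tag{2}$$
*The upper bound is attained with centers independent of the approximated function. If $1\leqslant q\leqslant p<2$ and $A_0n^2\leqslant A\leqslant A_0n^\beta$, the order is $n^{-r/(d-1)}$.*

In particular, the upper bound in (1) is valid on every closed manifold. It is attained with bounded mass exactly when $r\geqslant\kappa$. For $r<\kappa$ and bounded mass the order is $n^{-r/(d-r/\kappa)}$. So the free profiles save $\min\{1,r/\kappa\}$ dimensions, in place of one.

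One might expect the restriction on the mass to be removable, as it is in (1). It is not.

**Theorem 2.2.** *Every $C^\infty$ neighborhood of a smooth metric on $M$ contains a smooth metric, conformal to it, for which*
$$dist(W_p^r,\mathcal R_n,L_p)\leqslant Cn^{-r}$$
*for all natural $r$ and $n$ and all $1\leqslant p\leqslant\infty$, with $C$ independent of $n$.*

The exponent here does not depend on the dimension. By Theorem 2.1, for $d\geqslant3$ such approximation requires a mass that is not bounded by any power of $n$.

We record three consequences. The first shows that failure of the lower bound in (1) is typical.

**Consequence 2.3.** *Let $d\geqslant3$ and let $r$ be natural. In the space of smooth metrics with injectivity radius greater than $\rho_0$, a residual set of metrics satisfies*
$$\liminf_{n\to\infty}\ n^{\frac r{d-1}}\,dist(W_2^r,\mathcal R_n,L_2)=0 .$$

Let $\mathcal R_n^+$ be the set of sums of $n$ nonnegative radial functions. For these sums no assumption on the mass is needed.

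**Consequence 2.4.** *For every smooth metric, every natural $r>d/2$ and $1\leqslant q\leqslant\infty$,*
$$dist(2+W_\infty^r,\mathcal R_n^+,L_q)\asymp n^{-\frac r{d-1}} .$$

Finally, we refine (1) in its original setting.

**Consequence 2.5.** *Consider radial functions on the Euclidean ball $B^d$, with arbitrary centers in $\mathbf R^d$ and arbitrary continuous profiles, and measure the mass in $L_1(B^d)$. Then (2) holds for $p=q=2$, natural $r$, and all $A\geqslant A_0$.*

We do not determine the order of $dist(W_p^r,\mathcal R_n,L_p)$ for an individual general metric. In particular, we do not know whether the exponent in Theorem 2.2 is best possible, or whether (1) holds for all surfaces or all real analytic metrics. Our lower bounds on $M$ do not cover profiles that reach the cut locus.

The proofs are arranged as follows. In Section 3 we reproduce a function of frequency $\lambda$ on a ball by $O(\lambda^{d-1})$ radial functions. Section 4 applies this on balls of suitably chosen radii and gives the upper bound in Theorem 2.1. In Section 5 we describe the moments of radial functions and obtain the lower bound. Theorem 2.2 is proved in Section 6 and the consequences in Section 7. The known facts that we use are stated in the appendix.

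## 3. Representation of oscillating functions by two layers of radial functions

The construction follows the pattern of Lax's oscillatory solutions [11] and of Beylkin's inversion of generalized Radon transforms [2]. Centers on one hypersurface produce the required wave together with a mirror image. A second layer of centers cancels the image, as in a one-sided antenna array.

Cover $M$ by finitely many charts $x\mapsto\exp_o(\tau x)$, $|x|<50$, in such a way that the unit balls $|x|<1$ already cover $M$. In a chart we measure distances in units of $\tau$. As $\tau\to0$, the metric in the chart tends to the Euclidean one in $C^\infty$.

For $|x_0|\leqslant3$ and $0<R\leqslant1$, substitute $x=x_0+Ry$ and divide distances by $R$. The new metric has coefficients $\gamma_{jk}(x_0+Ry)$, which make sense also for $R=0$. We obtain a smooth family of nearly Euclidean metrics with a compact set of parameters. In this section $\rho$ is the distance in any one of them, and all estimates are uniform over the family. We fix $\tau<\rho_0/100$ so small that the finitely many comparisons with the Euclidean case made below are valid.

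Write $\xi=(\xi',\xi_d)$ and put
$$\Gamma=\{\xi:|\xi-e_d|\leqslant\tfrac14\},\qquad U=\{(z,t)\in\mathbf R^{d-1}\times\mathbf R:\ |z|<4,\ \tfrac12<t<6\}.$$
The two layers of centers are
$$a_j(z)=(z,\,-3+j/\lambda),\qquad j=0,1 .$$

For $\xi\in\Gamma$ consider the phase
$$z\mapsto z\cdot\xi'+|\xi|\,\rho(y,a_0(z)). \tag{3}$$
If $v$ is the unit initial vector of the geodesic from $a_0(z)$ to $y$, then $\partial\rho/\partial z_k=-\langle v,e_k\rangle_\gamma$. Exactly two unit vectors $v_\pm$ satisfy $\langle v,e_k\rangle_\gamma=\xi_k/|\xi|$ for all $k<d$. Hence $z$ is a critical point of (3), with $\rho=t$, exactly when
$$y=X_\pm(z,t):=\exp_{a_0(z)}(tv_\pm).$$

In the Euclidean case $X_\pm=a_0(z)+t(\xi',\pm\xi_d)/|\xi|$. By comparison with this case:

* $X_+$ and $X_-$ are embeddings of $\overline U$ with disjoint images;
* $X_+(U)$ contains the ball $|y|\leqslant2$;
* the critical points of (3) are nondegenerate.

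Define the critical values $\psi_\pm$ by $\psi_\pm(X_\pm(z,t),\xi)=z\cdot\xi'+|\xi|t$. The function $\psi=\psi_+$ is $C^2$-close to its Euclidean value $y\cdot\xi+3\xi_d$.

**Lemma 3.1.** *Let $b$ be a smooth function supported in $|y|\leqslant1$, and let $N$ be natural. For $\xi\in\Gamma$ and all large $\lambda$ there are functions $\alpha_0,\alpha_1$, supported in a fixed compact subset of $U$, such that uniformly in $y$*
$$e^{i\lambda\psi(y,\xi)}b(y)=\lambda^{-\kappa}\sum_{j=0}^1\ \sum_{z\in\lambda^{-1}\mathbf Z^{d-1}}E_j\big(z,\rho(y,a_j(z))\big)+O(\lambda^{-N}), \tag{4}$$
*where $E_j(z,t)=e^{i\lambda(z\cdot\xi'+|\xi|t)}\alpha_j(z,t)$. The $\alpha_j$ depend linearly on $b$. They are smooth in $(z,t)$, in $\xi$, and in any parameters on which $b$ depends smoothly, with derivatives bounded uniformly in $\lambda$.*

**Proof.** The gradient of (3) has length less than $2<2\pi$. By Poisson summation and nonstationary phase, the $j$th term in (4) equals
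$$I_j=\lambda^\kappa\int E_j\big(z,\rho(y,a_j(z))\big)\,dz$$
up to $O(\lambda^{-N})$.

The function $\lambda\big(\rho(y,a_1(z))-\rho(y,a_0(z))\big)$ is smooth in $(y,z,1/\lambda)$ up to $1/\lambda=0$. So both integrals have the phase (3), and their amplitudes are smooth in $1/\lambda$. The stationary phase expansion (A.1) gives
$$I_j=\sum_\pm e^{i\lambda\psi_\pm(y,\xi)}\sum_{k<N}\lambda^{-k}\,(L^\pm_{j,k}\alpha_j)\big(X_\pm^{-1}(y)\big)+O(\lambda^{-N}).$$
Here the $L^\pm_{j,k}$ are differential operators on $U$, and a term is zero when $y\notin X_\pm(U)$.

The leading operators are multiplications:
$$L^\pm_{0,0}=w_\pm,\qquad L^\pm_{1,0}=w_\pm e^{i\vartheta_\pm},$$
where $w_\pm\neq0$ and $\vartheta_\pm$ is close to its Euclidean value $\mp\xi_d$. Since $\frac34\leqslant\xi_d\leqslant\frac54$, the $2\times2$ matrix $(L^\pm_{j,0})$ has a smooth inverse.

We can therefore solve successively, for $l=0,\dots,N-1$, the systems
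$$\sum_{j}\sum_{k\leqslant l}L^+_{j,k}\alpha_{j,l-k}=\delta_{l0}\,b\circ X_+,\qquad \sum_{j}\sum_{k\leqslant l}L^-_{j,k}\alpha_{j,l-k}=0 .$$
All solutions are supported in the support of $b\circ X_+$. Take $\alpha_j=\sum_{l<N}\lambda^{-l}\alpha_{j,l}$. □

**Lemma 3.2.** *Let $\Phi\in C_c^\infty(\mathbf R^d\setminus\{0\})$, let $\theta$ be smooth and supported in $|y|\leqslant1$, and let $N$ be natural. For all large $\lambda$ there are at most $C\lambda^{d-1}$ centers with the following property. For every $v\in L_2$ supported in $|y|\leqslant\frac32$ there are complex-valued radial functions $h_k$ with these centers, supported in $|y|\leqslant12$, such that*
$$\Big\|\theta\,\Phi(D/\lambda)v-\sum h_k\Big\|_\infty\leqslant C\lambda^{-N}\|v\|_2,$$
$$\sum\|h_k\|_1\leqslant C\lambda^\kappa\|v\|_2,\qquad \sum\|h_k\|_\infty\leqslant C\lambda^{d/2}\|v\|_2 .$$

**Proof.** Split $\Phi$ into finitely many pieces. After a rotation, and a change of $\lambda$ by a constant factor, we may assume that $\Phi$ is supported in $|\xi-e_d|<\frac1{10}$.

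We use Kuranishi's change of variables
$$\eta=\Xi(y,y',\xi)=\int_0^1\nabla_y\psi\big(y'+u(y-y'),\xi\big)\,du .$$
As a function of $\xi\in\Gamma$ it is $C^1$-close to the identity, and $(y-y')\cdot\Xi=\psi(y,\xi)-\psi(y',\xi)$. Substituting it in the Fourier integral for $\Phi(D/\lambda)v$ gives
$$\theta(y)\Phi(D/\lambda)v(y)=\lambda^d\iint e^{i\lambda(\psi(y,\xi)-\psi(y',\xi))}\,b(y;y',\xi)\,v(y')\,dy'\,d\xi,$$
where $b=(2\pi)^{-d}\theta(y)\Phi(\Xi)|\det\partial_\xi\Xi|$. We multiply $b$ by a smooth function of $y'$ that equals $1$ for $|y'|\leqslant\frac32$ and is supported in $|y'|<2$. This does not change the integral.

Apply Lemma 3.1 under the integral, with $N+d$ in place of $N$. This gives the required approximation, with the centers $a_j(z)$, $z\in\lambda^{-1}\mathbf Z^{d-1}$, $|z|<4$, and the profiles
$$G_j(z,t)=\lambda^{d-\kappa}\iint e^{i\lambda(z\cdot\xi'+|\xi|t-\psi(y',\xi))}\alpha_j(z,t;y',\xi)\,v(y')\,dy'\,d\xi .$$

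We claim that
$$\sum_z\int|G_j(z,t)|^2dt\leqslant C\|v\|_2^2 . \tag{5}$$
Expand $\alpha_j$ in a Fourier series in $(z,t)$ on a cube containing $U$. The coefficients decay rapidly together with all their derivatives in $(y',\xi)$. So it is enough to treat one coefficient $\alpha(y',\xi)$.

By (A.2), the function $w(\xi)=\int e^{-i\lambda\psi(y',\xi)}\alpha(y',\xi)v(y')\,dy'$ satisfies $\|w\|_2\leqslant C\lambda^{-d/2}\|v\|_2$. Use $(\xi',|\xi|)$ as coordinates on $\Gamma$. Parseval's identity in $\lambda z\in\mathbf Z^{d-1}$ and in $t$ gives
$$\sum_z\int\Big|\int e^{i\lambda(z\cdot\xi'+|\xi|t)}w(\xi)\,d\xi\Big|^2dt\leqslant C\lambda^{-1}\|w\|_2^2 .$$
Since $2(d-\kappa)-1-d=0$, this proves (5).

There are $O(\lambda^{2\kappa})$ centers, so (5) and the Cauchy–Schwarz inequality give the bound for $\sum\|h_k\|_1$. The function $\lambda^{-1}\partial_tG_j$ has the same form as $G_j$ and also satisfies (5). The bound for $\sum\|h_k\|_\infty$ now follows from $\sup_t|G|^2\leqslant2\|G\|_2\|\partial_tG\|_2$. □

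## 4. Approximation of smooth functions with control of the mass

In each chart fix a smooth function $\chi$ equal to $1$ for $|x|\leqslant1$ and supported in $|x|<2$.

**Lemma 4.1.** *Let $u\in L_2(\mathbf R^d)$ be real, with spectrum in $2^{j-1}\leqslant|\xi|\leqslant2^{j+1}$. Let $N$ be natural, and let $\ell\leqslant2^j$ be large. There is a sum of at most $C2^{jd}/\ell$ radial functions on $M$, with centers independent of $u$, such that*
$$\Big\|\chi u-\sum h_k\Big\|_\infty\leqslant C\ell^{-N}\|u\|_\infty,\qquad \sum\|h_k\|_1\leqslant C\ell^\kappa\|u\|_2 .$$
*If $\ell=2^j$, then also $\sum\|h_k\|_\infty\leqslant C2^{jd/2}\|u\|_2$. All the profiles vanish beyond $\rho_0/2$.*

**Proof.** Put $R=\ell\,2^{-j}$. Take a smooth $\theta_0$ supported in the unit ball whose translates by $d^{-1}\mathbf Z^d$ sum to $1$. Then $\chi u$ is the sum of the pieces $\theta_0((x-x_0)/R)\chi(x)u(x)$, where $x_0\in Rd^{-1}\mathbf Z^d$ and $|x_0|\leqslant3$. There are $O(R^{-d})$ of them.

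The function $\tilde u(y)=u(x_0+Ry)$ has spectrum in $\ell/2\leqslant|\xi|\leqslant2\ell$. Choose $\Phi$ equal to $1$ on $\frac12\leqslant|\xi|\leqslant2$, and let $v$ be the restriction of $\tilde u$ to $|y|\leqslant\frac32$. The kernel of $\Phi(D/\ell)$ decays rapidly, so
$$|\tilde u-\Phi(D/\ell)v|\leqslant C\ell^{-N}\|u\|_\infty\qquad\text{for }|y|\leqslant1 .$$
Apply Lemma 3.2 with $\lambda=\ell$ and $\theta(y)=\theta_0(y)\chi(x_0+Ry)$, and take real parts.

The errors of the pieces have supports of bounded overlap. The number of centers is at most $CR^{-d}\ell^{d-1}=C2^{jd}/\ell$. The mass is at most
$$C\ell^\kappa\sum_{x_0}R^{d/2}\|u\|_{L_2(|x-x_0|\leqslant2R)}\leqslant C\ell^\kappa\|u\|_2 .$$
For $\ell=2^j$ there are $O(1)$ pieces, which gives the bound for $\sum\|h_k\|_\infty$. □

For the lowest frequencies we can afford a wasteful method.

**Lemma 4.2.** *Let $\sigma$ be large, and let $w\in C^\infty(M)$ be real with $\|w\|_{C^k}\leqslant C_k\sigma^{k+d}$ for all $k$. For every $N$ there is a sum of at most $C\sigma^{2d(d+2)}$ radial functions, with centers independent of $w$, which approximates $w$ uniformly within $C\sigma^{-N}$ and has mass at most $C(\|w\|_1+1)$. If $w\geqslant\frac12$, all its terms are nonnegative.*

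**Proof.** Put $\delta=\sigma^{-d-2}$. Let $\eta\geqslant0$ be smooth, constant near $0$ and zero on $[1,\infty)$, with $\int_{\mathbf R^d}\eta(|y|)dy=1$. Set
$$Kw(x)=\delta^{-d}\int_M\eta(\rho(x,a)/\delta)\,w(a)\,da .$$
The substitution $a=\exp_x(\delta y)$ shows that $\|(I-K)w\|_{C^k}\leqslant C\delta\|w\|_{C^{k+1}}$.

Put $w_*=\sum_{i<N+d}(I-K)^iw$. Then
$$\|w-Kw_*\|_\infty\leqslant C\sigma^{-N},\qquad \|w_*-w\|_\infty\leqslant C/\sigma,\qquad \|w_*\|_{C^k}\leqslant C\sigma^{k+d}.$$

Split the integral $Kw_*$ by a nonnegative partition of unity. In each chart replace it by the Riemann sum over $\delta^2\mathbf Z^d$. The derivatives of order $k$ of the integrand have $L_1$ norm $O(\delta^{-k}\sigma^d)$. By Poisson summation the error is $O(\delta^k\sigma^d)$ for every $k>d$.

The resulting sum has $O(\delta^{-2d})$ radial terms. Its mass is at most $C\delta^{2d}\sum_a|w_*(a)|\leqslant C(\|w\|_1+1)$, since $w_*$ varies by $O(1)$ on a lattice cell. If $w\geqslant\frac12$ and $\sigma$ is large, then $w_*>0$. □

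**Proof of Theorem 2.1 (Upper bound).** It is enough to take $q=p$. Let $p\geqslant2$ and $r'=\min\{r,\kappa\}$. We show that for large $s$ and $1\leqslant\ell\leqslant s$, every $f\in W_p^r$ is approximated within $Cs^{-r}$ by a sum with
$$\text{at most } Cs^d/\ell\ \text{ terms and mass at most }\ C(1+\ell^\kappa s^{-r'}). \tag{6}$$

Write $f$ as a finite sum of functions $f_\iota$ supported in the unit balls of the charts. In each chart let $S_j$ be the Fourier multiplier $\phi(2^{-j}\xi)$, where $\phi$ is smooth and even, equals $1$ for $|\xi|\leqslant1$, and vanishes for $|\xi|\geqslant2$. Put $\Delta_j=S_j-S_{j-1}$. Choose $J$ and $j_0$ with
$$s\leqslant2^J<2s,\qquad \sigma:=2^{j_0}\asymp s^{1/(2d(d+2))}.$$
Up to an error $Cs^{-r}$ in $L_p$,
$$f=w+\sum_\iota\sum_{j_0<j\leqslant J}\chi\Delta_jf_\iota,\qquad w=\sum_\iota\chi S_{j_0}f_\iota . \tag{7}$$

Lemma 4.2 approximates $w$ within $Cs^{-r}$, with $O(s)$ terms and bounded mass. To $\Delta_jf_\iota$ apply Lemma 4.1 with
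$$\ell_j=\max\big\{\ell\,2^{-\frac32(J-j)},\ 2^{jr'/(2\kappa)}\big\}\leqslant2^j .$$
We have $\|\Delta_jf_\iota\|_\infty\leqslant C2^{jd}$, and every $\ell_j$ exceeds a fixed positive power of $s$. So for large $N$ the total error is $O(s^{-r})$.

The number of terms is at most
$$C\sum_j\frac{2^{jd}}{\ell_j}\leqslant C\,\frac{s^d}{\ell}\sum_j2^{-(d-\frac32)(J-j)}\leqslant C\,\frac{s^d}{\ell}.$$
Since $\|\Delta_jf_\iota\|_2\leqslant C2^{-jr'}$, the mass is at most
$$C\sum_j\ell_j^\kappa2^{-jr'}\leqslant C\ell^\kappa s^{-r'}\sum_j2^{-(\frac32\kappa-r')(J-j)}+C\sum_j2^{-jr'/2}.$$
This proves (6).

Now put $n'=n/C$ and $A'=A/(2C)$, with $C\geqslant1$ from (6). Take $A_0=2C$, so that $A'\geqslant1$. Choose
$$s=\min\big\{n'^{\frac1{d-1}},\ (n'^\kappa A')^{\frac1{d\kappa-r'}}\big\},\qquad \ell=s^d/n' .$$
If $s$ is bounded, the zero function suffices. Otherwise $n'\geqslant1$, $1\leqslant\ell\leqslant s$ and $\ell^\kappa s^{-r'}\leqslant A'$. So (6) gives the upper bound in (2).

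For $p<2$ take $\ell=s\asymp n^{1/(d-1)}$ and use $\|\Delta_jf_\iota\|_2\leqslant C2^{jd/2}$. The mass is then at most $Cs^d\leqslant Cn^2$. □

## 5. The moments of radial functions and the lower bound

As in [14,15], we count the sign vectors that moments of radial sums can approximate. For the dependence on the mass we use a weighted form of Maurey's random rounding, see [3].

Fix one chart. Let $\Theta$ be a real Schwartz function on $\mathbf R^d$ with compactly supported Fourier transform and orthonormal integer translates [17]. For large $s$ put
$$\varphi_\nu(x)=\chi(x)\Theta(sx-\nu),\qquad \nu\in\mathbf Z^d,\quad |\nu|\leqslant s/2 .$$
The number of these functions is $m\asymp s^d$. Define the vector of moments
$$Th=\Big(\int h\varphi_\nu\,dx\Big)_\nu\in\mathbf R^m .$$
We denote the norms in $\mathbf R^m$ by $|\cdot|_1$ and $|\cdot|_2$. Since $\sum|\varphi_\nu|\leqslant C$, we have $|Th|_1\leqslant C\|h\|_1$.

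**Lemma 5.1.** *For every $N$ and all large $s$ there are a set $\mathcal A$ of at most $s^C$ centers and vectors $v_{a,k}\in\mathbf R^m$, $a\in\mathcal A$, $1\leqslant k\leqslant Cs$, with*
$$|v_{a,k}|_2^2\leqslant Ck^{1-d},$$
*which have the following property. For every radial function $h$ there are $a\in\mathcal A$ and real numbers $b_k$ such that*
$$\sum|b_k|\leqslant C\|h\|_1,\qquad \Big|Th-\sum b_kv_{a,k}\Big|_1\leqslant s^{-N}\|h\|_1 .$$

**Proof.** Let $h=g(\rho(\cdot,a))$. Take a smooth even function $\zeta$, equal to $1$ on $[-\rho_0,\rho_0]$ and supported inside the injectivity radius. Let $\mathcal J$ be the density of $dx$ in normal coordinates at $a$. Then
$$Th=\int_0^{\rho_0}g(t)t^{d-1}v_a(t)\,dt,\qquad v_a(t)_\nu=\zeta(t)\int_{|\omega|=1}\varphi_\nu(\exp_at\omega)\,\mathcal J(t\omega)\,d\omega ,$$
and $\int|g|t^{d-1}dt\leqslant C\|h\|_1$. The function $v_a(t)$ is smooth, even and compactly supported in $t$. It has three further properties.

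First, the directions $\omega$ for which $\exp_at\omega$ lies within $L/s$ of a given point form a set of measure at most $C(L/s|t|)^{d-1}$. The rapid decay of $\Theta$ gives $|v_a(t)_\nu|\leqslant C(1+s|t|)^{1-d}$. Also $|v_a(t)|_1\leqslant C$. Hence
$$|v_a(t)|_2^2\leqslant C(1+s|t|)^{1-d}. \tag{8}$$

Second, $\varphi_\nu$ is $\chi$ times a superposition of exponentials with frequencies $O(s)$. Integration by parts in $t$ gives, for a constant $C_1$ and every $N'$,
$$|\widehat{v_a}(\lambda)_\nu|\leqslant C_{N'}|\lambda|^{-N'}\qquad\text{for }|\lambda|\geqslant C_1s . \tag{9}$$

Third, $v_a(t)_\nu$ is Lipschitz in $a$ with constant $Cs$. So, with an error at most $\frac12s^{-N}\|h\|_1$, we may replace $a$ by a point of a net $\mathcal A$ of size $s^C$.

Let $V$ be a real Schwartz function on $\mathbf R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Poisson summation, $\sum_ke^{i\vartheta k}V(u-k)=e^{i\vartheta u}$ for $|\vartheta|\leqslant1$, and this sum is bounded for all real $\vartheta$. With (9) this yields, in each coordinate and for every $N'$,
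$$v_a(t)=\sum_{k\in\mathbf Z}V(C_1st-k)\,v_a\Big(\frac k{C_1s}\Big)+O(s^{-N'}).$$
Only $O(s)$ of the samples are nonzero. Integrate this identity against $g(t)t^{d-1}$, combine the indices $\pm k$, and put $v_{a,k}=v_a((k-1)/C_1s)$. The bound on the coefficients follows from $\sum_k|V(u-k)|\leqslant C$, and the bound on the vectors is (8). □

**Proof of Theorem 2.1 (Lower bound).** It is enough to take $q=1$. Let $K$ be a large constant. We prove the bound $cs^{-r}$ for each of the choices

(a) $s=Kn^{1/(d-1)}$;

(b) $s=K(n^\kappa A)^{1/(d\kappa-r)}$, in the case $r<\kappa$.

In both cases $n\leqslant s^{d-\min\{1,r/\kappa\}}$. In particular, $A$ is bounded by a fixed power of $s$.

For $\varepsilon\in\{-1,1\}^m$ put
$$f_\varepsilon=c_1s^{-r}\sum_\nu\varepsilon_\nu\varphi_\nu .$$
Its derivatives of order $k$ are $O(c_1s^{k-r})$. So $f_\varepsilon\in W_p^r$ for small $c_1$, by interpolation if $r$ is not an integer.

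Put $T_1=c_1^{-1}s^{r+d}T$. The translates of $\Theta$ are orthonormal and decay rapidly, so $|T_1f_\varepsilon-\varepsilon|_1\leqslant1$ for large $s$.

Suppose that every $f_\varepsilon$ is within $c_2s^{-r}$ of $\mathcal R_n(A)$ in $L_1$, where $c_2$ is small. By Lemma 5.1 with large $N$, every $\varepsilon$ satisfies $|\varepsilon-u|_1\leqslant m/50$ for some vector
$$u=\sum_{j=1}^n\sum_{k\leqslant Cs}b_{jk}v_{a_j,k},\qquad a_j\in\mathcal A,\qquad \sum|b_{jk}|\leqslant B:=CAs^{r+d}. \tag{10}$$

For large $K$ the number of tuples $(a_1,\dots,a_n)$ is at most $s^{Cn}\leqslant2^{m/4}$. So one tuple serves at least $2^{3m/4}$ vectors $\varepsilon$. Fix it, and let $\mathcal K$ be the corresponding set of vectors (10).

If $|\varepsilon-u|_1\leqslant m/25$, then $\varepsilon$ differs from $\operatorname{sgn}u$ in at most $m/25$ places. Also $\sum_{i\leqslant m/25}\binom mi\leqslant2^{m/4}$. Therefore:

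1. $\mathcal K$ has at least $2^{m/2}$ sign patterns;
2. $\mathcal K$ cannot be covered by fewer than $2^{m/2}$ balls of radius $m/50$ in $|\cdot|_1$.

*Case* (a). The set $\mathcal K$ lies in a subspace of dimension at most $Cns\leqslant CK^{1-d}m$. For large $K$, (A.3) contradicts statement 1.

*Case* (b). Let $\delta>0$. Round each $b_{jk}$, independently and without bias, to one of the two neighboring numbers $\delta k^{d-1}z_{jk}$ with $z_{jk}\in\mathbf Z$. Let $u'$ be the resulting vector. The variance of one rounding is at most $\delta k^{d-1}|b_{jk}|$. Hence
$$\mathbf E\,|u-u'|_2^2\leqslant CB\delta,\qquad \mathbf E\sum k^{d-1}|z_{jk}|\leqslant B/\delta .$$
By Markov's inequality, for some outcome both quantities are at most three times these bounds. With $\delta=c_3m/B$ and small $c_3$ we obtain $|u-u'|_1\leqslant m/50$ and
$$\sum k^{d-1}|z_{jk}|\leqslant L:=CA^2s^{2r+d}. \tag{11}$$

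For any $\ell>0$, the number of integer arrays satisfying (11) is at most
$$e^{L\ell^{1-d}}\prod_{j=1}^n\prod_{k\geqslant1}\sum_{z\in\mathbf Z}e^{-|z|(k/\ell)^{d-1}}\leqslant\exp\big(L\ell^{1-d}+Cn\ell\big).$$
Here we used that the inner sum equals $\coth\big(\frac12(k/\ell)^{d-1}\big)$, and that $\log\coth(\frac12t^{d-1})$ is decreasing and integrable on $(0,\infty)$.

Take $\ell=K^{1/2}(As^r)^{1/\kappa}$. Then $L\ell^{1-d}=CK^{-\kappa}s^d$ and $n\ell\leqslant K^{-1/2}s^d$. For large $K$ this contradicts statement 2. Theorem 2.1 is proved. □

## 6. Metrics for which the order does not depend on the dimension

A small lens placed near a center changes the distance from that center by an almost arbitrary function of the direction. Finite differences with respect to the center remove the unperturbed distance and leave this function. We then store a long list of such lenses in one metric, much as Maiorov and Pinkus [16] store a list of profiles in one activation function.

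Let $(t,\omega)$ be geodesic polar coordinates at a point $o$, and let $e\in T_oM$ be a unit vector. Consider a function
$$F(\exp_ot\omega)=\sum_{j=1}^mg_j(t)Y_j(\omega), \tag{12}$$
extended by zero to $M$. Here $g_j\in C_c^\infty(0,\rho_0)$, and the $Y_j$ are smooth and vanish near $\pm e$.

**Lemma 6.1.** *Let $F$ have the form (12), let $k\geqslant2$ and $\epsilon>0$. There are smooth metrics, conformal to $\gamma$ and arbitrarily close to it in $C^k$, for which $F$ is uniformly within $\epsilon$ of $\mathcal R_{m+k+3}$.*

**Proof.** Put $n=m+k+3$. Let $z_i=ie\in T_oM$ for $1\leqslant i\leqslant n$, and let $Y_i=0$ for $i>m$. For $w\in C_c^\infty(T_oM)$ write
$$P_iw(\omega)=\int_0^\infty w(z_i+u\omega)\,du .$$

*Step 1. For every $\epsilon'>0$ there is a $w$ with $|P_iw-Y_i|\leqslant\epsilon'$ for all $i$ and $\omega$.*

Take $\eta\in C_c^\infty(1,2)$ with integral $1$, and a large $L$. Define
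$$w_i(z_i+u\omega)=\frac{1}{Lu}\,\eta\Big(\frac1L\log\frac1u\Big)Y_i(\omega).$$
Then $w_i$ is smooth, is supported within $e^{-L}$ of $z_i$, and satisfies $P_iw_i=Y_i$.

Let $j\neq i$. A ray from $z_j$ that meets the support of $w_i$ has direction within $O(e^{-L})$ of $\pm e$. Since $Y_i$ vanishes near $\pm e$, at every point $y$ of the ray in this support the vector $y-z_i$ makes an angle at least $c$ with the line of the ray. If this line passes at distance $l$ from $z_i$, then $l\leqslant|y-z_i|\leqslant Cl$ at these points. They occupy a length at most $Cl$, and $|w_i|\leqslant C/(Ll)$ there. (If $l=0$, there are no such points.) Hence $|P_jw_i|\leqslant C/L$, and $w=\sum w_i$ is as required for large $L$.

*Step 2. The perturbed distances.*

Let $y$ be normal coordinates at $o$. For small $\sigma>0$ put
$$\gamma_\sigma=\big(1+\sigma^{k+1}w(y/\sigma)\big)^2\gamma,\qquad a_i=\exp_o(\sigma z_i).$$
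Then $\gamma_\sigma\to\gamma$ in $C^k$ as $\sigma\to0$. Let $\rho_\sigma$ be the distance of $\gamma_\sigma$. Let $I\subset(0,\rho_0)$ be a compact interval whose interior contains the supports of all the $g_j$. We claim that, uniformly for $x=\exp_ot\omega$ with $t\in I$,
$$\rho_\sigma(x,a_i)=\rho(x,a_i)+\sigma^{k+2}\big(P_iw(\omega)+o(1)\big). \tag{13}$$

The $\gamma_\sigma$-length of a curve exceeds its $\gamma$-length by $\sigma^{k+1}\int w(y/\sigma)\,ds$, where $ds$ is the arc length of $\gamma$. So $\rho_\sigma(x,a_i)-\rho(x,a_i)$ lies between the values of this expression on two curves from $a_i$ to $x$: a minimizer for $\gamma_\sigma$ and the minimizer for $\gamma$.

Both curves have bounded acceleration, because $\gamma_\sigma\to\gamma$ in $C^1$. Every limit of them is the unique minimizing geodesic from $o$ to $x$. By compactness they converge to it in $C^1$, uniformly in $x$. In the coordinates $y/\sigma$ they therefore converge to the ray $z_i+u\omega$ on bounded sets, and do not return to the support of $w$. Both integrals thus equal $\sigma(P_iw(\omega)+o(1))$, which proves (13).

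*Step 3. Finite differences.*

For $1\leqslant j\leqslant m$ choose numbers $\mu_{j1},\dots,\mu_{jn}$ such that
$$\mu_{ji}=\delta_{ji}\quad(i\leqslant m),\qquad \sum_{i=1}^n\mu_{ji}\,i^{\,l}=0\quad(0\leqslant l\leqslant k+2).$$
This is a Vandermonde system for the last $k+3$ numbers. Put $H_j(t)=-\int_t^\infty g_j$ and
$$h_\sigma(x)=\sigma^{-k-2}\sum_{i=1}^n\sum_{j=1}^m\mu_{ji}H_j\big(\rho_\sigma(x,a_i)\big).$$
This is a sum of $n$ radial functions of the metric $\gamma_\sigma$.

The function $H_j$ is constant near $0$ and vanishes near and beyond $\rho_0$. So $H_j(\rho(x,a))$ is smooth in $(x,a)$, and Taylor's formula gives
$$\sum_i\mu_{ji}H_j(\rho(x,a_i))=O(\sigma^{k+3}).$$
Together with (13) this shows that, uniformly for $t\in I$,
$$h_\sigma\longrightarrow\sum_{j}g_j(t)\sum_i\mu_{ji}P_iw(\omega).$$
Since $\sum_i\mu_{ji}Y_i=Y_j$, the limit is within $C\epsilon'$ of $F$, with $C$ independent of $w$.

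If $\rho(x,o)\notin I$ and $\sigma$ is small, then $H_j(\rho_\sigma(x,a_i))$ does not depend on $i$. So $h_\sigma(x)=0=F(x)$. It remains to choose first $\epsilon'$ and then $\sigma$ small. □

**Proof of Theorem 2.2.** Let $\gamma_0$ be the given metric. In this proof all norms are taken with respect to $\gamma_0$.

Choose finitely many points $o_\nu$, nonzero vectors $e_\nu\in T_{o_\nu}M$, and a smooth partition of unity $\theta_\nu$, with the following property. In polar coordinates at $o_\nu$, the support of $\theta_\nu$ lies in $\rho_0/3<t<2\rho_0/3$ and avoids the directions $\pm e_\nu$.

This property persists under $C^2$-small changes of the metric. By (A.4), so does the inequality between $\rho_0$ and the injectivity radius. Choose $k_0\geqslant2$ and $\delta>0$ so that both hold throughout the closed $C^{k_0}$-ball of radius $\delta$ about $\gamma_0$, and so that this ball lies in the given neighborhood.

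For each $m$, mollification in charts at a sufficiently small scale gives an operator $\Pi_m$ such that
$$\|f-\Pi_mf\|_p\leqslant e^{-m}\|f\|_{W_p^1}\qquad\text{for all }p .$$
These operators are bounded on each Sobolev space, uniformly in $m$. Each of them maps the unit ball of $L_1$ to a precompact subset of $C^m(M)$. Hence there is a finite set $\mathcal F_m\subset C^\infty(M)$ with the following property: for $r\leqslant m$, every $p$ and every $f\in W_p^r$, some $F\in\mathcal F_m$ satisfies
$$\|f-F\|_p\leqslant Ce^{-m},\qquad \|F\|_{W_p^r}\leqslant C . \tag{14}$$

List all triples $(m,F,\nu)$ with $F\in\mathcal F_m$ in order of nondecreasing $m$. We construct metrics $\gamma_1,\gamma_2,\dots$, one for each triple.

At step $i$, write $\theta_\nu F$ in the polar coordinates of $\gamma_{i-1}$ at $o_\nu$. Regard it as a $\rho_0$-periodic function of $t$, and take its de la Vallée Poussin mean of degree less than $2m$. Multiply by a fixed function in $C_c^\infty(0,\rho_0)$ equal to $1$ on $[\rho_0/3,2\rho_0/3]$. The result $F_\nu$ has the form (12) with at most $4m$ terms.

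By Lemma 6.1 with $k=m+k_0$, choose a conformal metric $\gamma_i$ such that
$$\|\gamma_i-\gamma_{i-1}\|_{C^{m+k_0}}\leqslant2^{-i}\delta$$
and, for the radial functions of $\gamma_i$,
$$\inf_{h\in\mathcal R_{5m+k_0+3}}\|F_\nu-h\|_\infty<e^{-m}. \tag{15}$$

Inequality (15) holds in a closed $C^0$-ball about $\gamma_i$, with the same centers and profiles, because the distance depends continuously on the metric. We make all later changes so small that the metrics stay in this ball.

The metrics $\gamma_i$ converge in $C^\infty$ to a conformal metric $\gamma$ in the given neighborhood, and (15) holds for $\gamma$ and every triple. Since the sequence converges, its polar coordinate maps have derivatives of each order bounded uniformly in $i$, and Jacobians bounded below on the regions used. Jackson's inequality in the variable $t$ therefore gives
$$\|\theta_\nu F-F_\nu\|_p\leqslant Cm^{-r}\|F\|_{W_p^r},$$
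with $C$ independent of the step. Summing over $\nu$ and using (14) and (15), we get
$$dist(W_p^r,\mathcal R_{Cm},L_p)\leqslant Cm^{-r}\qquad(m\geqslant r).$$
Theorem 2.2 is proved. □

## 7. Proofs of the consequences

**Proof of Consequence 2.3.** Take the norms with respect to a fixed reference metric. Let $G_N$ be the set of metrics for which
$$dist(W_2^r,\mathcal R_n,L_2)<n^{-r}\log n\qquad\text{for some }n\geqslant N .$$
The class $W_2^r$ is compact in $L_2$, so finitely many approximants witness this inequality. They depend continuously on the metric, and hence $G_N$ is open. By Theorem 2.2 it is dense. Since $r>r/(d-1)$, every metric in $\bigcap_NG_N$ has the stated property. □

**Proof of Consequence 2.4.** A sum of nonnegative terms that approximates a bounded function in $L_1$ has bounded mass. So case (a) of Section 5 applies to the functions $2+f_\varepsilon$. The only change is that the constant vector $T_1(2)$ is subtracted from (10), which raises the dimension of the subspace by at most one. This gives the lower bound.

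For the upper bound let $f\in2+W_\infty^r$, and use (7) with $s\asymp n^{1/(d-1)}$. Apply Lemma 4.1 with $\ell_j=2^j$. This gives $O(s^{d-1})$ radial functions $h_k$, with centers $a_k$, such that
$$\sum\|h_k\|_\infty\leqslant C\sum_{j>j_0}2^{j(d/2-r)}\longrightarrow0\qquad(s\to\infty).$$

Let $\zeta\geqslant0$ be smooth, equal to $1$ on $[0,\rho_0/2]$ and zero beyond $\rho_0$. Replace $h_k$ by the nonnegative radial function $h_k+\|h_k\|_\infty\zeta(\rho(\cdot,a_k))$. The sum $w_1$ of the added terms tends to zero in every $C^k$ norm.

The function $w$ in (7) tends uniformly to $f\geqslant1$. So $w-w_1\geqslant\frac12$ for large $s$, and Lemma 4.2 approximates $w-w_1$ within $Cs^{-r}$ by $O(s)$ nonnegative terms. □

**Proof of Consequence 2.5.** For the upper bound, extend the function to a large flat torus and apply Section 4.

For $A\geqslant A_0n$ the lower bound is contained in Maiorov's theorem (1). For smaller $A$ it is enough to verify Lemma 5.1. After a dilation the ball is $|x|\leqslant3$, and the $\varphi_\nu$ are supported in $|x|<2$.

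If $|a|\leqslant4$, the proof is unchanged. Only spheres that meet $|x|\leqslant2$ contribute to $Th$, and a fixed fraction of each such sphere lies in the ball.

If $|a|>4$, write $h=g(\rho_a(x))$ with $\rho_a(x)=|x-a|-|a|$, and put
$$v_a(t)_\nu=\int_{\rho_a=t}\varphi_\nu\,dS .$$
Then $Th=\int_{-2}^2g\,v_a\,dt$ and $\int_{-2}^2|g|\,dt\leqslant C\|h\|_1$. We have $|\nabla\rho_a|=1$, and $\rho_a$ is smooth in $(x,\,a/|a|,\,1/|a|)$ up to $1/|a|=0$. It follows that:

* $|v_a(t)|_2^2\leqslant Cs^{1-d}$;
* (9) holds, by nonstationary phase in $\int e^{-i\lambda\rho_a}\varphi_\nu\,dx$;
* $v_a(t)_\nu$ is Lipschitz in the bounded parameters $(a/|a|,1/|a|)$, with constant $Cs$.

The same net and sampling argument now prove the lemma, with the $O(s)$ samples numbered in any order. □

## Appendix A

We state the known results used above.

**(A.1) Stationary phase** [10, Section 7.7]. Let $\phi(z,y)$ be smooth and real, and let $\alpha(z,y)$ be smooth with compact support, where $z\in\mathbf R^l$. If $\nabla_z\phi\neq0$ on the support of $\alpha$, then $\int e^{i\lambda\phi}\alpha\,dz=O(\lambda^{-N})$ for every $N$. If the support is a small neighborhood of a family $z(y)$ of nondegenerate critical points, then
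$$\lambda^{l/2}\int e^{i\lambda\phi}\alpha\,dz=e^{i\lambda\phi(z(y),y)}\sum_{k<N}\lambda^{-k}(L_k\alpha)(z(y),y)+O(\lambda^{-N}).$$
Here the $L_k$ are differential operators in $z$ with smooth coefficients, and $L_0$ is multiplication by a function without zeros. The estimates are uniform in $y$ and involve finitely many derivatives of $\phi$ and $\alpha$.

**(A.2) Hörmander's inequality** [9]. Let $\psi(y,\xi)$ be smooth and real, with $\det\partial_y\partial_\xi\psi\neq0$ on a compact subset of $\mathbf R^d\times\mathbf R^d$. If $\alpha$ is smooth and supported in this set, then the integral operator with kernel $e^{-i\lambda\psi}\alpha$ has norm at most $C\lambda^{-d/2}$ on $L_2(\mathbf R^d)$. The constant is controlled by finitely many derivatives of $\alpha$.

**(A.3) Sign patterns** [4,19]. Put $\operatorname{sgn}0=1$. The vectors of a subspace of $\mathbf R^m$ of dimension at most $D$, where $1\leqslant D\leqslant m$, have at most $(em/D)^D$ sign patterns.

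**(A.4) The injectivity radius** [5]. On a closed manifold, the injectivity radius is a continuous function of the metric in the $C^2$ topology.
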